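# EDIT DISTANCE PRESERVING REPRESENTATIONS OF GRAPHS, WITH DISTORTION POLYNOMIAL IN TREEWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph can be represented by sampling subgraphs, encoding them, and averaging the codes. The SEED framework proposed the distance between such averages as a tractable substitute for graph edit distance, but its analysis covers only distance zero. We construct a sampler and an encoder for which the substitution is valid at every distance. Let $G$ and $H$ have $n$ vertices and maximum degree $\Delta$, and let just one of them have treewidth at most $t$. Then the $\ell_1$ distance between their mean embeddings equals their edit distance up to a factor $(\Delta t\log n)^{O(1)}$. For bounded degree, the embeddings and an alignment achieving this factor can be computed in polynomial time, with an exponent independent of $t$. Every embedding has distortion $\Omega(t)$. Hence, on bounded-degree graphs, polylogarithmic distortion is possible exactly for polylogarithmic treewidth, and distortion $n^{o(1)}$ exactly for treewidth $n^{o(1)}$.

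## 1 INTRODUCTION

Retrieval and clustering use a graph representation through the distances between its vectors. They need similar graphs to be close and dissimilar graphs to be far apart. The standard measure of similarity is graph edit distance, which is NP-hard to compute even for trees (Grohe et al., 2018).

SEED (Wang et al., 2020) was designed to avoid this computation. It samples random walks annotated with earliest visit times, called WEAVEs, and outputs the mean of their codes. Its main theorem says that two connected graphs have the same distribution of long WEAVEs exactly when they are isomorphic. This leaves open whether a distance between subgraph distributions can tell ten edits from ten thousand.

We show that it can, with a different sampler, and that the achievable accuracy is polynomially related to treewidth. The polynomial dependence is the main difficulty. Enumerating small separators costs exponentially in $t$: even in a cubic tree, the connected sets through a vertex with at most $t$ boundary edges reach $2^{\Omega(t)}$ vertices. Such bounds say nothing once $t$ exceeds $\log n$. We split the problem into two questions.

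**Q1: Which subgraphs should be sampled?** The choice must be invariant under isomorphism, and one edit must affect few samples. We grow a region around each vertex by a sequence of minimum cuts, which we call a *flood*. Comparing the regions at the two ends of an edge gives that edge a length. The samples are small balls in these lengths, at logarithmically many scales.

**Q2: How can similar distributions be turned into an alignment?** Equal samples give many overlapping partial isomorphisms, which conflict with one another. We apply them in random order, from coarse scales to fine ones. A conflict moves an existing cut edge from one graph to the other and does not increase the number of such edges. Errors therefore add across scales instead of multiplying.

The representation needs no labels, and each graph is embedded without seeing any other.

## 2 RELATED WORK

**Subgraph distributions.** WEAVEs without attributes are the anonymous walks of Micali & Zhu (2016), which Ivanov & Burnaev (2018) used for graph embedding. Newman & Sohler (2013) showed that neighborhood distributions determine a hyperfinite bounded-degree graph up to $\varepsilon n$ edits. These guarantees are exact or additive, whereas ours is multiplicative.

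**Embeddings of edit distances.** The closest results concern strings and trees. Cormode & Muthukrishnan (2007) embed string edit distance with moves into $\ell_1$ with distortion $O(\log n\log^* n)$. Garofalakis & Kumar (2005) obtain polylogarithmic distortion for ordered trees with subtree moves. Both count substructures at many scales, as we do, but both rely on a given order. Liu et al. (2026) treat disjoint unions of cliques.

**Robust isomorphism.** O'Donnell et al. (2014) proved conditional hardness for aligning nearly isomorphic graphs. They asked for algorithms on classes beyond trees, naming bounded treewidth as an example. We give a multiplicative guarantee, although our factor depends on $n$, which their definition of robustness does not allow. Dahan et al. (2026) obtain additive error $\varepsilon n^2$ for graphs of bounded VC dimension.

**Techniques.** Floods are a discrete analogue of the weak inverse mean curvature flow of Huisken & Ilmanen (2001). We also use well-linked decompositions (Räcke, 2002; Chuzhoy, 2012), spreading metrics (Even et al., 2000), exponential random radii (Bartal, 1996), and the decay of residual degrees in random greedy algorithms (Blelloch et al., 2012). The lower bound is a direct combination of Cai et al. (1992) and Khot & Naor (2006), included to show that the dependence on treewidth is necessary.

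## 3 SAMPLING, ENCODING, AND EMBEDDING WITH FLOODS

### 3.1 OVERVIEW

Graphs are simple, have $n\ge3$ vertices and maximum degree at most $\Delta\ge2$, and may carry discrete attributes on vertices and edges. Smaller graphs can be padded with isolated vertices.

The *cost* of a bijection $V(G)\to V(H)$ is the number of vertices whose attribute changes, plus the number of vertex pairs whose adjacency or edge attribute changes. The *edit distance* $d(G,H)$ is the minimum cost.

We keep the three components of SEED.

- **Sampling.** Choose a scale and a root uniformly, and take a ball around the root.
- **Encoding.** Map the ball to a weighted indicator of its isomorphism type.
- **Embedding distribution.** Output the mean code.

Write $\partial U$ for the number of edges with exactly one end in $U$, and $e(X,Y)$ for the number of edges between disjoint sets $X,Y$. Fix an integer $1\le t\le n$ and put
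$$W=4\Delta(t+1),\qquad q=\lceil 11\ln(W+1)\rceil+1,\qquad Q=e^q\le 8(W+1)^{11}.$$
The notation $a\lesssim b$ means $a\le(\Delta t\log_2 n)^C\,b$ for an absolute constant $C$.

The scales are $k_j=\lceil n(3/4)^j\rceil$ for $0\le j\le J$, where $J=O(\log n)$ is the first index with $k_J=1$. Thus $k_0=n$ and $k_j\le2k_{j+1}$. We measure a set at scale $j$ by
$$s_j(U)=\partial U+|U|/k_j .$$

### 3.2 SAMPLING

**Floods.** Let $k\ge1$ be an integer and $U\subseteq R\subseteq V$. The flood from $U$ within $R$ is defined as follows.

- **Initialization.** Set $S_{-1}=U$, and $w_0(u)=1$ for every vertex $u$.
- **Growth.** For $i=0,1,\dots$, let $S_i$ be the largest minimizer, among sets $S_{i-1}\subseteq X\subseteq R$, of
$$c_i(X)=\sum_{uv\in E,\ u\in X,\ v\notin X}w_i(u)+\frac{|X\setminus U|}{k}.$$
Then set $w_{i+1}=(1+1/k)w_i$ on $S_i$, and $w_{i+1}=1$ elsewhere.
- **Termination.** Return $\mathrm{Fl}_k(U,R)=S_{qk}$.

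Each $c_i$ is a directed cut function plus a modular term. It is therefore submodular, and its largest minimizer is unique and can be found by a minimum cut computation. We abbreviate $F_j(U)=\mathrm{Fl}_{k_j}(U,V)$ and write $x$ for $\{x\}$.

**Regions.** A set $R\ni x$ is *closed for $x$* at scale $j$ if
$$\mathrm{Fl}_{k_j}(x,R)=R\qquad\text{and}\qquad x\in\mathrm{Fl}_{k_j}(z,R)\ \text{ for all }z\in R .$$
Let $R_j(x)$ be the largest such set, which exists by Lemma 2. The *signature* of $x$ lists the regions that contain it:
$$B_j(x)=\{z: x\in R_j(z)\}.$$

**Base lengths.** Let $\sigma_j(x)$ be the least $i\ge j$ with $|B_i(x)|\ge k_i/2$. It exists because $x\in B_J(x)$. For an edge $xy$, put
$$\beta_j(xy)=\sum_{i=j}^{\max(\sigma_j(x),\sigma_j(y))}\frac{|B_i(x)\,\triangle\, B_i(y)|}{k_i}. \tag{1}$$

**Corrected lengths.** Fine balls should fit inside coarse ones. Adding all coarse lengths to the fine ones would ensure this, but would let a distant edit change many fine samples. We add coarse lengths only where they are concentrated.

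Put $h=1/(16J)$. For $i<j$, call a vertex *$(i,j)$-heavy* if the edges inside its $\beta_j$-ball of radius $1/8$ have total $\beta_i$-length greater than $h/J$. Define
$$\ell_j(e)=\beta_j(e)+\sum_{i<j}\beta_i(e)\,\mathbf 1[e\text{ has an }(i,j)\text{-heavy end}]. \tag{2}$$
Let $\mathrm{dist}_j$ be the shortest-path distance under $\ell_j$. Zero lengths are allowed. The sample with scale $j$ and root $x$ is
$$N_j(x)=\{y:\mathrm{dist}_j(x,y)\le 1/8-2hj\}.$$

### 3.3 ENCODING

Give each vertex the weights
$$\omega_j(x)=\sum_{i=j}^{J}\Big(\frac23\Big)^{i-j}\Big(\frac1{k_i}+\sum_{e\ni x}\ell_i(e)\Big). \tag{3}$$
Note that $\omega_{j+1}\le\frac32\omega_j$.

The *$j$-record* of $x$ is the subgraph induced on $N_j(x)$, rooted at $x$. It keeps the attributes, the edge labels $(\ell_i(e))_{i\ge j}$, and the vertex labels $(\omega_i(v))_{i\ge j}$. Two records are *equal* if they are isomorphic as rooted labelled graphs.

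If the record has isomorphism type $\tau$, its code is
$$\mathbf z(j,x)=n(J+1)\,\omega_j(x)\,\mathbf e_{j,\tau},$$
where $\mathbf e_{j,\tau}$ is a standard basis vector. The code depends only on $(j,\tau)$.

### 3.4 EMBEDDING DISTRIBUTION

The representation is the mean over all $n(J+1)$ samples:
$$\Psi(G)=\mathbb E_{j,x}\,\mathbf z(j,x).$$
Its coordinate $(j,\tau)$ is the total $\omega_j$-weight of the vertices whose $j$-record has type $\tau$. Given $n,\Delta,t$, the map is deterministic and invariant under isomorphism.

### 3.5 THEORETICAL RESULTS

We state the results here and prove them in the appendices. The first two lemmas show that floods stay small, yet fill every set of the following kind.

**Tile.** A *$k$-tile* is a connected set $T$ with $|T|\le k$ and $\partial T\le W$, such that every $Y\subseteq T$ satisfies
$$e(Y,T\setminus Y)\ge\tfrac13\min\{e(Y,V\setminus T),\ e(T\setminus Y,V\setminus T)\}. \tag{4}$$

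**Lemma 1.** *Floods have the following properties.*

*(a) $\mathrm{Fl}_k(U,R)$ is increasing in both $U$ and $R$.*

*(b) The set $F=\mathrm{Fl}_k(U,R)$ satisfies $\partial F+|F\setminus U|/k\le Q\,\partial U$.*

*(c) If $T$ is a $k$-tile and $x\in T$, then $\mathrm{Fl}_k(x,T)=T$.*

**Lemma 2.** *The region $R_j(x)$ exists, lies in the component of $x$, and is computable in polynomial time. Moreover:*

*(a) $\partial R_j(x)\le Q\Delta$, and $z\in R_j(x)$ implies both $z\in F_j(x)$ and $x\in F_j(z)$.*

*(b) $R_j(x)$ contains every $k_j$-tile through $x$.*

*(c) Whether a set is closed for $x$ depends only on the subgraph it induces and the degrees of its vertices.*

The next two lemmas describe the lengths and the records.

**Lemma 3.** *The base lengths have the following properties.*

*(a) If the $\beta_j$-distance from $x$ to $y$ is less than $1/2$, then $y\in F_i(F_i(x))$ for some $i\ge j$.*

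*(b) If $U$ induces a subgraph of treewidth at most $t$, the edges meeting $U$ have total $\beta_j$-length $\lesssim s_j(U)$.*

*(c) $\beta_0=0$, so $N_0(x)$ is the component of $x$.*

**Lemma 4.** *Let $j<J$, and let $\varphi$ be an isomorphism from the $j$-record of $x$ in $G$ to that of $y$ in $H$. If $\mathrm{dist}_j(x,z)\le h$, then $\mathrm{dist}_j(y,\varphi(z))=\mathrm{dist}_j(x,z)$, and $z$ and $\varphi(z)$ have equal $(j+1)$-records.*

These yield the two directions of the main result.

**Lemma 5 (stability).** *If $G$ has treewidth at most $t$, then $\|\Psi(G)-\Psi(H)\|_1\lesssim d(G,H)$ for every $H$.*

**Lemma 6 (alignment).** *For all $G,H$, the randomized procedure of Appendix F produces a bijection of expected cost $O(\Delta+\log^5 n)\,\|\Psi(G)-\Psi(H)\|_1$.*

**Theorem 1.** *Let $G$ and $H$ be attributed graphs with $n$ vertices and maximum degree at most $\Delta$. If at least one of them has treewidth at most $t$, then*
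$$\frac{d(G,H)}{O(\Delta+\log^5 n)}\ \le\ \|\Psi(G)-\Psi(H)\|_1\ \le\ (\Delta t\log n)^{O(1)}\,d(G,H).$$
*For fixed $\Delta$, the vector $\Psi(G)$ can be computed in time polynomial in $n$, uniformly in $t$. So can a random bijection of expected cost at most $(t\log n)^{O(1)}d(G,H)$.*

Polynomial dependence on $t$ cannot be avoided.

**Theorem 2.** *Let $\Phi$ map the attributed $n$-vertex graphs of maximum degree at most $12$ and treewidth at most $t\le n$ into a Hilbert space. Suppose that, for all such $G,H$,*
$$d(G,H)\le\|\Phi(G)-\Phi(H)\|^2\le D\,d(G,H).$$
*Then $D=\Omega(t)$. The same bound holds for the distortion of any embedding into $\ell_1$.*

## 4 CONSEQU​ENCES AND LIMITS

**A threshold.** Fix $\Delta\ge12$, and let $t=t(n)\le n$. By Theorems 1 and 2, edit distance on graphs of treewidth at most $t$ embeds into $\ell_1$ with polylogarithmic distortion if and only if $t$ is polylogarithmic. It embeds with distortion $n^{o(1)}$ if and only if $t=n^{o(1)}$. In both regimes, whenever any embedding succeeds, a mean of subgraph codes succeeds and is computable in polynomial time.

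**Low dimension.** For a collection of $M$ graphs, multiply every code by a common Cauchy matrix with $O(\log M)$ rows. With high probability, the median absolute coordinate difference recovers every pairwise $\ell_1$ distance within a factor of two (Indyk, 2006). The map is linear, so the output is still a mean of subgraph codes.

**Limits.** The exponents are large and have not been optimized. The guarantee concerns the exact mean of our samples, and we make no claim about subsampling or about WEAVEs themselves. The theorem gives no useful bound for general planar graphs, whose treewidth can be of order $\sqrt n$.

## 5 CONCLUSION

A distance between subgraph distributions can replace graph edit distance with a multiplicative guarantee. The loss is polynomial in degree, treewidth and $\log n$, and every $\ell_1$ embedding loses at least linearly in treewidth. It remains open whether a linear dependence can be attained, and whether bounded-degree planar graphs admit distortion $n^{o(1)}$.

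## A PROOF FOR LEMMA 1

*Proof.* **(a)** Let primes denote a flood with $U'\supseteq U$ and $R'\supseteq R$. Suppose its sets contain the unprimed ones before step $i$, so that $w_i'\ge w_i$. Put $Y=S_i\setminus S_i'$. This set avoids $S'_{i-1}$, so both weights equal $1$ on it, and $S_i\setminus Y$ is feasible for the unprimed flood. Then
$$c_i'(S_i'\cup Y)-c_i'(S_i')\le c_i'(S_i)-c_i'(S_i\setminus Y)\le c_i(S_i)-c_i(S_i\setminus Y)\le0 .$$
The first inequality is submodularity. The second holds because edges leaving $Y$ have equal weights in the two floods, while edges entering $Y$ weigh at least as much in the primed one. Since $S_i'$ is the largest minimizer, $Y=\emptyset$.

**(b)** We have $c_0(S_0)\le\partial U$ and $c_{i+1}(S_{i+1})\le c_{i+1}(S_i)\le(1+1/k)c_i(S_i)$. All weights are at least $1$, and $(1+1/k)^{qk}\le Q$.

**(c)** Put $Y_i=T\setminus S_i$ and $b=\partial T$. Suppose that $Y_{qk}\ne\emptyset$. Let $f_i$ be the total $w_i$-weight of the edges from $S_i$ to $Y_i$, and let $b_i=e(Y_i,V\setminus T)$. The extra cost of taking all of $T$ is
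$$m_i=c_i(T)-c_i(S_i)=b_i+|Y_i|/k-f_i .$$
Connectivity gives $f_i\ge1$, so $0\le m_i\le b_i\le b$.

We apply (4) to $Y_i$. If $b_i\le b/2$, then $m_i\le b_i\le3f_i$. Otherwise, $b-m_i\le(b-b_i)+f_i\le4f_i$. In both cases,
$$f_i\ge\tfrac15\big(1+\min\{m_i,\ b-m_i\}\big). \tag{5}$$

Next we follow $m_i$. Increasing the weights gives
$$c_{i+1}(T)-c_{i+1}(S_i)=m_i-f_i/k .$$
Since $S_i$ minimized $c_i$, we also have $c_{i+1}(S_{i+1})-c_{i+1}(S_i)\ge-f_i/k$. Hence $m_{i+1}\le m_i$ always. If $S_{i+1}=S_i$, then $m_{i+1}=m_i-f_i/k$. Call such a step *still*.

By (5), a still step with $m_i\ge b/2$ multiplies $1+b-m_i$ by at least $1+1/(5k)$. A still step with $m_i<b/2$ multiplies $1+m_i$ by at most $1-1/(5k)$. Both quantities are monotone and lie in $[1,W+1]$. So there are at most $(6k+5k)\ln(W+1)$ still steps.

There are at most $k-1$ other steps, since each adds a vertex of $T$. The total is less than $qk$, a contradiction. ∎

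## B PROOF FOR LEMMA 2

*Proof.* The set $\{x\}$ is closed for $x$. By Lemma 1(a), a union of closed sets is closed, so $R_j(x)$ exists. A flood never enters a component that contains no source, because doing so has positive cost.

To compute the region, start from $R=V$ and repeatedly replace $R$ by
$$\{z\in \mathrm{Fl}_{k_j}(x,R):\ x\in\mathrm{Fl}_{k_j}(z,R)\}.$$
By monotonicity, every closed set survives. The iteration reaches a closed set within $n$ rounds. Each flood needs $O(qn)$ minimum cuts, with rational weights of polynomial bit length.

Part (a) follows from Lemma 1(a,b). For (b), Lemma 1(c) says that a tile is closed for each of its vertices. For (c), the cost of a subset of $R$ is determined by the edges inside $R$ and the number of edges leaving $R$ at each vertex. ∎

## C PROOF FOR LEMMA 3

*Proof.* **(a)** Take a path from $x$ to $y$ of length less than $1/2$. Let $i$ be the minimum of $\sigma_j$ on this path, attained at $p$. The term with index $i$ occurs in (1) for every edge of the path. So the symmetric differences of $B_i$ along the path have total size less than $k_i/2\le|B_i(p)|$.

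Some $z\in B_i(p)$ therefore lies in both $B_i(x)$ and $B_i(y)$. Thus $x,y\in R_i(z)$. Lemma 2(a) gives $z\in F_i(x)$ and $y\in F_i(z)$.

**One tile.** Let $T$ be a nonempty $k_j$-tile, and let $i^*\ge j$ be the largest index with $k_{i^*}\ge|T|$. Then $k_{i^*}\le2|T|$. By Lemma 2(b), $T\subseteq B_{i^*}(x)$ for all $x\in T$, so $\sigma_j\le i^*$ on $T$.

An element $z$ lies in $B_i(x)\triangle B_i(y)$ exactly when $xy$ is a boundary edge of $R_i(z)$. If $R_i(z)$ meets $T$, then $z\in F_i(T)$. Hence, for $i\le i^*$,
$$\sum_{xy\text{ inside }T}|B_i(x)\triangle B_i(y)|\le Q\Delta\,|F_i(T)|\le Q\Delta(1+QW)\,k_i .$$
So the edges inside $T$ have total $\beta_j$-length $\lesssim1$.

Every single edge has length $\lesssim1$, because $|B_i(x)|\le|F_i(x)|\le1+Q\Delta k_i$. Thus all the edges meeting $T$ have total length $\lesssim1$.

If $\partial T=0$, then $T$ is a component, and $B_i(x)=T$ for all $x\in T$ and $i\le i^*$. Its edges then have length zero. Every component is a $k_0$-tile, which proves **(c)**.

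**(b)** It remains to partition $U$ into $k_j$-tiles, of which $\lesssim s_j(U)$ have nonzero boundary. Put $a=\Delta(t+1)$, so that $W=4a$, and define
$$p(X)=\partial X+W|X|/k_j .$$
Start with the components of the subgraph induced on $U$. Their values of $p$ sum to $p(U)$.

Suppose a piece $X$ has $|X|>1$ and $p(X)>4a$. Weight each of its vertices by $W/k_j$ plus its number of edges leaving $X$. A graph of treewidth at most $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most half the total weight. Split $X$ into these vertices, as singletons, and the remaining components $X_1,X_2,\dots$. This cuts at most $a$ edges, and
$$p(X_r)\le p(X)/2+a,\qquad \sum_r p(X_r)\le p(X)+a .$$

We claim that the recursion cuts at most $\max\{0,p(X)-3a\}$ edges inside $X$. If $X$ is split, induction bounds the number of cut edges by

- $a$, if no $X_r$ has $p(X_r)>3a$;
- $p(X)/2-a$, if exactly one does;
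- $p(X)-4a$, if at least two do.

Each bound is at most $p(X)-3a$, which proves the claim.

The final pieces are connected, have size at most $k_j$, and have boundary at most $W$. At most $\partial U+2p(U)\le3Ws_j(U)$ of them have nonzero boundary.

Finally we enforce (4). Suppose it fails in a piece, and the two sides carry $b_1\le b_2$ of the piece's boundary edges. Split the piece there, and then into components. The two sides have boundaries at most $4b_1/3$ and $b_2+b_1/3$, and
$$(4b_1/3)^2+(b_2+b_1/3)^2\le(b_1+b_2)^2 .$$
So the sum of squared boundaries never increases. Each piece of nonzero boundary therefore yields at most $W^2$ tiles. Pieces of boundary zero are tiles already. ∎

## D PROOF FOR LEMMA 4

*Proof.* We first show that a simple path $P$ with $\ell_{j+1}(P)\le1/8$ satisfies
$$\ell_j(P)\le\ell_{j+1}(P)+h. \tag{6}$$
The path lies in the $\beta_{j+1}$-ball of radius $1/8$ around each of its vertices. Fix $i\le j$. If some vertex of $P$ is not $(i,j+1)$-heavy, then $\beta_i(P)\le h/J$. Otherwise, all of $\beta_i(P)$ is included in $\ell_{j+1}(P)$ by (2). Summing over $i$ and using $\ell_j\le\sum_{i\le j}\beta_i$ gives (6).

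A shortest path from the root of a ball to one of its vertices stays in the ball. So $\varphi$ preserves distances from the root. The radius of $N_{j+1}$ is smaller than that of $N_j$ by $2h$, so (6) gives
$$N_{j+1}(z)\subseteq N_j(x),\qquad N_{j+1}(\varphi(z))\subseteq N_j(y).$$
These two balls contain their defining shortest paths, so they can be computed inside the $j$-records. Since $\varphi$ preserves all labels, it maps one onto the other and is an isomorphism of $(j+1)$-records. ∎

## E PROOF FOR LEMMA 5

*Proof.* Identify the two vertex sets by an optimal bijection, and let $d=d(G,H)$. We may assume $d\ge1$. Let $Z$ be the set of vertices touched by an edit, so $|Z|\le2d$.

**Small sets.** Call a set *$j$-small* if it is contained in a set $U$ with $s_j(U)\lesssim d$. The values of $s_j$ in $G$ and $H$ differ by at most $d$, so it does not matter which graph is used. For $i\ge j$, every $i$-small set is $j$-small.

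The following operations, in either graph, preserve $j$-smallness. We will compose only an absolute constant number of them.

1. Taking a union of $O(J^2)$ sets, since $s_j$ is subadditive.
2. Adding all neighbors, which multiplies $s_j$ by at most $\Delta+1$.
3. Applying $F_i$ with $i\ge j$, since Lemma 1(b) gives $s_j(F_i(U))\le Qs_j(U)$.
4. Adding all vertices within $\beta_i$-distance $1/4$, for some $i\ge j$. This follows from Lemma 3(a) and operations 1 and 3.

We also need Lemma 3(b) in $H$. For any $U$, the set $U\setminus Z$ induces the same subgraph in both graphs. Apply the lemma to this set and to each vertex of $Z$ separately. In either graph, we obtain
$$\sum_{e\text{ meets }U}\beta_i(e)\lesssim s_i(U)+d. \tag{7}$$

**Changes to base lengths.** Suppose $R_i(z)$ differs between the graphs. By Lemma 2(c), one of its two versions meets $Z$. By Lemma 2(a), $z\in F_i(Z)$ in that graph. If $B_i(x)$ differs, then $x$ lies in a version of $R_i(z)\subseteq F_i(z)$ for such a $z$. So the vertices at which $B_i$ differs form an $i$-small set.

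Let $Z_i$ consist of $Z$ and both ends of every common edge on which some $\beta_{i'}$ with $i'\ge i$ differs. Formula (1) uses only the current and finer scales, so $Z_i$ is $i$-small.

**Changes to corrected lengths.** Fix $i<j$. Let $Z'$ be the set of vertices within $\beta_j$-distance $1/8$ of $Z_i$ in $G$. It is $i$-small. A vertex outside $Z'$ has the same $\beta_j$-ball of radius $1/8$ in both graphs, with the same $\beta_i$-lengths. It is therefore $(i,j)$-heavy in both or in neither.

Consequently, if term $i$ of (2) differs on a common edge, that edge has an end in $Z'$ that is $(i,j)$-heavy in $G$ or in $H$. We claim that these heavy vertices form a $j$-small set.

Work in one of the graphs. Among the heavy vertices of $Z'$, choose a maximal family whose $\beta_j$-balls of radius $1/8$ are disjoint. The union of these balls is $i$-small, and each ball contains $\beta_i$-length greater than $h/J$. By (7), the family has $\lesssim d$ members, so it is $j$-small. Every heavy vertex of $Z'$ is within $\beta_j$-distance $1/4$ of a member. This proves the claim.

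Taking unions, we obtain a $j$-small set $Z_j^*$ that contains $Z$ and both ends of every common edge on which some $\ell_i$ with $i\ge j$ differs.

**Changes to records.** If $N_j(x)$ in $G$ avoids $Z_j^*$, then $x$ has the same $j$-record in both graphs. Since $\ell_j\ge\beta_j$, all remaining vertices lie in a set $U$ with $s_j(U)\lesssim d$.

For $i\ge j$ we have $k_j/k_i\le2(4/3)^{i-j}$. Also, $s_{i'}\le s_i$ for $i'\le i$, and $\ell_i\le\sum_{i'\le i}\beta_{i'}$. Thus (3) and (7) give, in either graph,
$$\omega_j(U)\lesssim\sum_{i\ge j}\Big(\frac23\Big)^{i-j}\big(s_i(U)+d\big)\lesssim d\sum_{i\ge j}\Big(\frac89\Big)^{i-j}\lesssim d .$$
The coordinates of scale $j$ contribute at most $\omega_j^G(U)+\omega_j^H(U)$ to $\|\Psi(G)-\Psi(H)\|_1$. Summing over $j$ completes the proof. ∎

## F PROOF FOR LEMMA 6

*Proof.* Let $\delta_j$ be the contribution of scale $j$ to $\delta=\|\Psi(G)-\Psi(H)\|_1$. We build a bijection gradually. Let $A\subseteq V(G)$ and $A'\subseteq V(H)$ be the currently unmatched sets.

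**The procedure.** First match isomorphic components for as long as possible. If $G\cong H$, we are done at no cost. Otherwise $\delta\ge\delta_0\ge1/n$, by Lemma 3(c).

Next run stages $j=0,\dots,J-1$. At the start of stage $j$, every matched pair has equal $j$-records. Choose a maximum matching $\pi$ between $A$ and $A'$ that pairs equal $j$-records, and fix a record isomorphism for each pair. These choices stay fixed during the stage.

Put $r=h/(10\ln n)$. If $\pi$ is nonempty, repeat the following step $n^2$ times.

1. Choose $(x,y)\in\pi$ uniformly, with its isomorphism $\varphi$. Choose an independent exponential radius $\rho$ of mean $r$. If $\rho>h$, do nothing in this step.
2. Otherwise let $U=\{z:\mathrm{dist}_j(x,z)\le\rho\}$. Match $z$ to $\varphi(z)$ for every $z$ in
$$M=\{z\in U\cap A:\ \varphi(z)\in A'\}.$$

End the stage with a *cleanup*, which matches every pair of $\pi$ whose two members are both still unmatched. By Lemma 4, all pairs matched so far have equal $(j+1)$-records. After the last stage, match $A$ to $A'$ arbitrarily.

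**Unmatched weight.** Let $a_j=\omega_j(A)+\omega_j(A')$ after $j$ stages. The matched pairs cancel in the coordinates of scale $j$. So the vertices of $A\cup A'$ not covered by $\pi$ have total weight exactly $\delta_j$. At the start no two unmatched components on opposite sides are isomorphic, so $a_0=\delta_0$.

After the cleanup, at most one member of each pair of $\pi$ is unmatched, and the two members have equal weight. Since $\omega_{j+1}\le\frac32\omega_j$,
$$a_{j+1}\le\frac32\Big(\delta_j+\frac{a_j-\delta_j}{2}\Big)=\frac34(a_j+\delta_j).$$
For every outcome, it follows that
$$\sum_{j=0}^J a_j\le7\delta. \tag{8}$$

**The frontier.** The *frontier* consists of the edges, in either graph, with exactly one matched end. It is empty before stage $0$.

An edge whose two ends are matched in the same step is preserved, with its attribute. Also, $\omega_J\ge1$, so at most $7\delta$ vertices remain after the last stage. Treating the cleanup one pair at a time, the final cost is therefore at most $O(\Delta\delta)$ plus the number of edges that ever enter the frontier.

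In a step, call an edge *fresh* if it joins $M$ to a vertex outside $U$, or joins $\varphi(M)$ to a vertex outside $\varphi(U)$. In a cleanup, call every edge at a newly matched vertex fresh. Let $X$ be the total number of occurrences of fresh edges.

Suppose an edge $zz'$ of $G$ enters the frontier and is not fresh, with $z\in M$. Then $z'\in(U\cap A)\setminus M$, so $\varphi(z')$ was already matched. The edge $\varphi(z)\varphi(z')$ therefore leaves the frontier in this step. The same holds with the graphs exchanged, and this correspondence is injective. We conclude:

- the frontier never has more than $X$ edges;
- at most $X+L$ edges ever enter it, where $L$ counts the edges that leave it during steps.

**Bounding $X$.** Condition on the past and on the pair chosen in a step. Suppose $z\in A$ lies at distance $s\le h$ from $x$, and $\varphi(z)\in A'$. Then $z$ is matched with probability $e^{-s/r}-n^{-10}$.

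For an edge $e$ at $z$, the probability that $z$ is matched while $e$ leaves $U$ is at most
$$\Pr[s\le\rho<s+\ell_j(e)]\le\frac{\ell_j(e)}r\,e^{-s/r}=\frac{\ell_j(e)}r\big(\Pr[z\text{ is matched}]+n^{-10}\big).$$
By Lemma 4, the same estimate holds in $H$. Each vertex is matched only once. So the $n^2$ steps of stage $j$ create at most $2a_j/r$ fresh edges in conditional expectation.

A pair of $\pi$ needs the cleanup only if it was never chosen with $\rho\le h$. This has probability at most $(1-1/(2n))^{n^2}\le e^{-n/2}$. Each cleanup thus contributes $O(1/n)$ to $\mathbb EX$. Using (8), $1/r=O(\log^2n)$ and $\delta\ge1/n$, we obtain
$$\mathbb EX=O(\log^2n)\,\delta .$$

**Bounding $L$.** Within a stage, let $p_m(v)$ be the probability, given the past, that $v$ becomes matched in step $m$. It is nonincreasing in $m$, because $A$ and $A'$ only shrink. It is zero once $v$ has been matched.

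If $p_m(v)>\theta$, then $v$ survived $m-1$ steps, each of which had probability greater than $\theta$ of matching it. Hence
$$\Pr[p_m(v)>\theta]\le(1-\theta)^{m-1}.$$
For $\theta_m=\min\{1,10\ln n/m\}$, this probability is at most $n^{-5}$.

A frontier edge leaves only when its unmatched end is matched. The expected number leaving in step $m$ is therefore at most $\theta_m\,\mathbb EX+2n\Delta\cdot n^{-5}$. We have $\sum_{m\le n^2}\theta_m=O(\log^2n)$, and there are $J$ stages. Since no degree exceeds $n$, the error terms total $O(J/n)$. Thus
$$\mathbb EL=O(\log^3n)\,\mathbb EX+O(J/n)=O(\log^5n)\,\delta .$$
The expected cost is $O(\Delta+\log^5n)\,\delta$. ∎

## G PROOF FOR THEOREM 1

*Proof.* The two inequalities follow from Lemmas 6 and 5. Together, these lemmas also bound the expected cost of the procedure in Appendix F.

By Lemma 2, all regions are computable in polynomial time, and hence so are all lengths, weights and records. The parameter $t$ enters only through $q=O(\log n)$.

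For fixed $\Delta$, isomorphisms and canonical forms of vertex-colored graphs of maximum degree $\Delta$ are computable in polynomial time (Luks, 1982; Babai & Luks, 1983). Roots and vertex labels are colors, and edge labels become colors after subdividing the edges. This gives the coordinates of $\Psi$ and the isomorphisms used in Appendix F. The procedure there takes $O(Jn^2)$ steps. ∎

## H PROOF FOR THEOREM 2

*Proof.* We may assume that $t$ is large. We use the following result of Gallager (1963). There is $\gamma>0$ such that, for every large multiple $m$ of $6$, some matrix $P\in\mathbb F_2^{(m/2)\times m}$ has three ones per column, six ones per row, and no nonzero kernel vector of weight below $\gamma m$. Take the largest such $m$ with $5m\le t$.

**The graphs.** For $b\in\mathbb F_2^m$, encode the system $P^\top x=b$ as a graph $G_b$.

- Each variable has two vertices, one for each value.
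- Each equation has four vertices, one for each satisfying assignment of its three variables. Each is joined to the three values that it assigns.
- Each variable and each equation has its own attribute, shared by its vertices.

This graph has $5m$ vertices and maximum degree $12$. Pad it to $n$ vertices with isolated vertices of a further attribute. Its treewidth is at most $t$.

Changing one bit of $b$ costs at most $8$ edits. Shifting the variables shows that $G_b\cong G_{b+c}$ for every $c$ in $\mathcal C=\operatorname{im}P^\top$.

Conversely, take any bijection from $G_b$ to $G_{b'}$. If both vertices of variable $i$ keep their attribute, the bijection shifts their values by some $x_i$. Choose the other $x_i$ arbitrarily. Consider an equation such that its four vertices and its six value vertices keep their attributes, and no pair involving its four vertices is edited. Then $P^\top x$ and $b+b'$ agree in that coordinate. Each edit excludes at most six equations. Hence, in Hamming distance,
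$$d(G_b,G_{b'})\ge\operatorname{dist}(b+b',\mathcal C)/6 .$$

We have $|\mathcal C|\le2^{m/2}$, and a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. For independent uniform $b,b'$ and large $m$, it follows that $\mathbb E\,d(G_b,G_{b'})\ge m/120$.

**Fourier analysis.** The function $f(b)=\Phi(G_b)$ is invariant under $\mathcal C$. Its Fourier transform is therefore supported on $\ker P$. By Parseval's identity,
$$8Dm\ge\sum_{i=1}^m\mathbb E\|f(b)-f(b+\mathbf e_i)\|^2=4\sum_y|y|\,\|\hat f(y)\|^2\ge2\gamma m\,\mathbb E\|f(b)-f(b')\|^2\ge\frac{\gamma m^2}{60}.$$
Thus $D=\Omega(m)=\Omega(t)$.

Finally, every $\ell_1$ distance is a squared Hilbert distance: map a coordinate $u$ to the function $\mathbf 1_{(-\infty,u]}-\mathbf 1_{(-\infty,0]}$ in $L^2(\mathbb R)$. This gives the bound for $\ell_1$. ∎
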